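# Multi-Stream Amplify-and-Forward Relaying with Per-Antenna Power Control: Sharp Guarantees for Every Locally Optimal Relay Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider rate maximization for dual-hop amplify-and-forward MIMO relaying with one relay, no direct link, and a power budget on each relay antenna. The problem is NP-hard, and we determine how much a local solution can lose. For a given source precoder with $r$ streams, we prove that every local maximum over the relay matrix, and more generally every second-order stationary point, achieves at least half of the optimal rate. Its loss is also at most $(\sqrt{r/2}+4r^{1/4})\ln(1+a_1)$ nats, where $a_1$ is the largest first-hop SNR. These bounds hold for all channels, and both the factor $1/2$ and the leading term $\sqrt{r/2}$ are best possible. A third bound depends only on the forwarded noise level and the conditioning of the first hop. Its counterpart for direct MIMO transmission with a limited number of streams is $\ln 3$ nats. Finally, we consider joint local maxima over the source and relay matrices whose $r$ streams all have an end-to-end SNR of at least 0 dB. They achieve at least one third of the optimal $r$-stream rate, and lose at most $O(\sqrt r)$ times the rate of their strongest stream.**

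***Index Terms*—amplify-and-forward, MIMO relaying, per-antenna power, achievable rate, local optimality, Lagrange duality**

## I. Introduction

We study the relay processing matrix of an amplify-and-forward (AF) multiple-input multiple-output (MIMO) system that carries several data streams. Under a sum-power constraint, the rate-optimal matrix pairs the eigenmodes of the two hops in order of strength [2], [3]. When each antenna has its own amplifier, this solution is generally infeasible.

Dong, Liang, and Xiao [1] solved the per-antenna problem for one stream with given source and destination beamformers. For the joint design they proposed alternating optimization, and noted that it may stop at a local maximum. This difficulty is intrinsic. Once the receiver is free, the problem is NP-hard even for one stream (Section II-B). The relevant question is therefore how far a local maximum can be from the global one.

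With several streams, the rate saturates on any stream whose second hop is much stronger than its first. Power that leaks into such a stream is wasted. Saturated streams thus act as zero-forcing constraints, and they can trap other streams in very poor beams. We show that this trapping does occur, and we determine its extent.

### A. Contributions

Fix a source precoder with $r$ streams. Let $R^o$ be the optimal rate over relay matrices, and let $R$ be the rate at any local maximum or other second-order stationary point. We prove three bounds.

1. $R\ge R^o/2$ (Theorem 1). The factor is sharp already for two streams and three relay antennas.
2. $R^o-R\le(\sqrt{r/2}+4r^{1/4})\ln(1+a_1)$, where $a_1$ is the largest first-hop signal-to-noise ratio (SNR) (Theorem 2). Conversely, for $r=2s^2$ and any common first-hop SNR, there are local maxima whose loss approaches the rate of $s$ entire streams (Proposition 1).
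3. $R^o-R\le(1+\rho)(2+\ln\kappa)$, where $\rho$ is the ratio of forwarded noise to destination noise at the given point and $\kappa$ is a condition number of the first hop (Theorem 3). No dimension appears in this bound.

Each bound is certified by the Lagrange multipliers of the local solution itself. The method also gives a gap of at most $\ln3$ nats for direct $r$-stream transmission (Corollary 1). It extends to joint source and relay design when every stream has an end-to-end SNR of at least 0 dB (Theorem 4).

### B. Related Work

Duality under per-antenna constraints was developed for the downlink in [4]. Single-stream relaying was treated in [1], [5]. For several streams, stationary points of general AF networks are computed in [6], and structural results under multiple weighted power constraints are given in [7]. The guarantees in [8] concern rounded semidefinite relaxations of multicast relay beamforming. Direct MIMO capacity under per-antenna constraints is a convex problem when the rank is unrestricted [9], and a factored gradient method for the rank-limited case is given in [10]. We know of no earlier constant-factor or constant-gap guarantee for all local maxima of either multi-stream problem.

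The closest results concern the *linear* objective $\mathrm{tr}(QYY^T)$ over real matrices $Y$ with $k$ columns and unit rows. Mei, Misiakiewicz, Montanari, and Oliveira [11] bounded the loss of all second-order points. For $Q\succeq0$, Wang and Xia [12] obtained the sharp ratio $1-1/k$. Their case $k=2$ is essentially the single-stream case of Theorem 1, and Lemma 7 adapts the projected test directions of these works. With several streams, the rate has an additional curvature term that can be arbitrarily large. Lemmas 4 and 6 avoid this term by dimension counting.

We also borrow the zero-column test of [14] and the divided-difference form of spectral Hessians [15]. An exchange of used and unused eigenvectors appears in [13], for a log-determinant problem with an eigengap assumption and no row constraints.

### C. Organization and Notations

Section II formulates the problem, and Section III proves the three bounds. Section IV treats direct transmission and joint design. Section V gives worst-case examples, and Section VI concludes.

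*Notations:* $(\cdot)^H$ is the conjugate transpose, $e_n$ is a coordinate vector, and $x_+=\max(x,0)$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. Rates are in nats, and the half-duplex factor $1/2$ is omitted.

## II. Problem Formulation

### A. System Model

The source sends $Fx$, where $F$ has $r$ columns and $x\sim\mathcal{CN}(0,I)$. The relay has $N$ antennas and applies a matrix $W\in\mathbb C^{N\times N}$. The received signals are
$$y_r=H_1Fx+n_r,\qquad y_d=H_2Wy_r+n_d,$$
with independent $\mathcal{CN}(0,I)$ noises. The achievable rate is $R=I(x;y_d)$. We assume that $H_1F\ne0$ and that neither channel matrix has a zero column, since a transmit antenna with a zero channel can be discarded.

### B. Rate Maximization with Per-Antenna Power Control

Write $H_1FF^HH_1^H=QAQ^H$ with $Q$ unitary and $A=\mathrm{diag}(a_i)$, $a_1\ge a_2\ge\cdots\ge0$. Set $V=WQ(I+A)^{1/2}$, $H=H_2$, and $G=V^HH^HHV$. The relay transmit covariance is $VV^H$, and the forwarded noise has covariance $V(I+A)^{-1}V^H$. With budgets $P=\mathrm{diag}(P_n)\succ0$, the problem becomes
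$$\max_V\ R(V)=\ln\frac{\det(I+A)\det(I+G)}{\det(I+A+G)}\quad\text{subject to }[VV^H]_{nn}\le P_n\ \ \forall n. \tag{1}$$
Its value is denoted by $R^o$. For later use, we allow $V\in\mathbb C^{N\times K}$ with any $K\le N$, and set $a_i=0$ for $i>K$. If $G=\mathrm{diag}(b_i)$, then $R=\sum_if(a_i,b_i)$, where
$$f(a,b)=\ln\frac{(1+a)(1+b)}{1+a+b}=\ln\Big(1+\frac{ab}{1+a+b}\Big).$$

For one stream and $P=I$, we have $R^o=f(a_1,\max_{|v_n|\le1}\|Hv\|^2)$. The inner maximum is the squared $\ell_2\to\ell_1$ norm of $H^H$. Approximating this complex norm within $\sqrt{\pi/4}+\epsilon$ is NP-hard [16, Theorem 1.3]. Scaling $H$ down makes $f$ nearly linear, so approximating $R^o$ within $\pi/4+\epsilon$ is NP-hard.

Let $L(V)=R(V)-\mathrm{tr}\,\Lambda(VV^H-P)$. We call a feasible $V$ a *second-order point* if some diagonal $\Lambda=\mathrm{diag}(\lambda_n)\succeq0$ satisfies the following conditions:

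- $\nabla L(V)=0$, and $\lambda_n([VV^H]_{nn}-P_n)=0$ for all $n$;
- $\nabla^2L(V)[\Delta,\Delta]\le0$ whenever $\Delta V^H+V\Delta^H$ has zero diagonal. Such a $\Delta$ is called *tangent*.

The gradients of the active constraints are linearly independent. Hence every local maximum is a second-order point [17, Ch. 12].

## III. Locally Optimal Relay Processing

We first give a dual bound on $R^o$. We then show that a second-order point can fall short of it only by using eigenmodes in the wrong order. The remaining subsections limit this disorder.

### A. The Dual Bound

Define
$$\beta(a,b)=\frac1{\partial_bf(a,b)}=\frac{(1+b)(1+a+b)}a,\qquad g(a,\tau)=\max_{b\ge0}\Big\{f(a,b)-\frac b\tau\Big\},$$
with $g(a,0)=0$. The maximizer $b$ is zero if $a\tau\le1+a$, and otherwise solves $\beta(a,b)=\tau$. Put $p(a,\tau)=b/\tau\in[0,1)$. Where $b>0$, implicit differentiation gives $\partial_ap=(1+b)/[(1+a+b)(2+a+2b)]$. With the envelope theorem, we obtain
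$$g(a,\tau)=\int_0^\tau p(a,t)\frac{dt}t,\qquad 0\le\partial_ap\le\frac1{2(1+a)}. \tag{2}$$

For diagonal $\Lambda\succ0$, let $\beta_{(1)}\ge\cdots\ge\beta_{(N)}$ be the eigenvalues of
$$B=\Lambda^{-1/2}H^HH\Lambda^{-1/2}.$$
These are the gains of the reversed second hop under the uncertain noise covariance $\Lambda$ of [4].

*Lemma 1:* Let $V'$ be feasible, and let $b_1'\ge b_2'\ge\cdots$ be the eigenvalues of $V'^HH^HHV'$. With $0/0=0$,
$$R(V')\le\sum_if(a_i,b_i'),\qquad\sum_i\frac{b_i'}{\beta_{(i)}}\le\mathrm{tr}\,\Lambda P. \tag{3}$$
Consequently, $R^o\le U(\Lambda)\triangleq\mathrm{tr}\,\Lambda P+\sum_ig(a_i,\beta_{(i)})$.

*Proof:* See Appendix A.

### B. Structure of a Second-Order Point

For the rest of this section, $V$ is a second-order point with multiplier $\Lambda$ and rate $R$.

*Lemma 2:* After multiplying $V$ on the right by a unitary matrix that commutes with $A$, the following hold.

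(a) $G=\mathrm{diag}(b_l)$ with $b_1\ge\cdots\ge b_d>0$ and $b_l=0$ for $l>d$. Moreover, $a_d>0$.

(b) $\Lambda\succ0$, so every antenna transmits at full power.

(c) $B$ has an orthonormal eigenbasis $u_1,\dots,u_N$, with eigenvalues $\beta_1,\dots,\beta_N$, such that
$$\Lambda^{1/2}V=[\sqrt{p_1}u_1,\dots,\sqrt{p_d}u_d,0,\dots,0],$$
where $\beta_l=\beta(a_l,b_l)$ and $p_l=b_l/\beta_l$ for $l\le d$.

(d) $a_i\beta_m\le1+a_i$ for all $i,m>d$.

*Proof:* See Appendix B.

In particular, $d\le r$. Set $p_l=0$ for $l>d$. Lemma 2 gives
$$R=\mathrm{tr}\,\Lambda P+\sum_{l\le d}g(a_l,\beta_l),\qquad\mathrm{tr}\,\Lambda P=\sum_lp_l. \tag{4}$$
Thus $V$ would be globally optimal if the $\beta_l$ were in decreasing order.

For a Hermitian $S$, write $S_{lm}=u_l^HSu_m$. We call $S$ *admissible* if $S_{lm}=0$ whenever $l,m>d$, and $e_n^TSe_n=0$ for every antenna $n$.

*Lemma 3:* There are real numbers $D_{lm}=D_{ml}$, defined for $\min(l,m)\le d$, such that every admissible $S$ satisfies
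$$\sum_{l,m}D_{lm}|S_{lm}|^2\ge0. \tag{5}$$
For $l\le m$ and $l\le d$, they obey
$$D_{lm}\le(\beta_l-\beta_m)/b_l\quad\text{if }\beta_m>\beta_l\text{ or }m>d, \tag{6}$$
$$D_{lm}\le(2+a_l+b_l+b_m)/a_l\quad\text{if }m\le d. \tag{7}$$

*Proof:* See Appendix C.

By (6), every pair that is out of order contributes a negative coefficient to (5).

### C. Half of the Optimal Rate

For $l\le d$, let $y_l=b_l/\sqrt{a_l}$, so that $y_l^2\le\beta_l$. Let $\mathcal N(t)=\#\{l:\beta_l>t\}$.

*Lemma 4:* If $j\le d$ and $t\ge2\beta_j+y_j^2$, then
$$\mathcal N(t)\le j-1+|\mathcal Z|,\qquad\mathcal Z=\{l<j:2\beta_j+y_jy_l>t\}.$$
In particular, $\beta_{(i)}\le3\beta_j$ for $i\ge2j-1$.

*Proof:* We have $b_j(2+a_j+b_j)/a_j\le\beta_j$, and $a_l\ge a_j$ for $l<j$. Hence (6) and (7) give
$$\beta_j+b_jD_{lj}\le2\beta_j+y_jy_{\min(l,j)}\qquad(l\ne j).$$
So $D_{lj}\le(t-\beta_j)/b_j$ for $l\notin\mathcal Z\cup\{j\}$. On $\mathcal Y=\{l>j:\beta_l>t\}$, (6) gives $D_{lj}<-(t-\beta_j)/b_j$. It suffices to prove $|\mathcal Y|\le|\mathcal Z|$.

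Choose a diagonal unitary $\Theta$ such that $\Theta^Hu_j$ is real, and put $x^\sharp=\Theta^2\bar x$. This is an antiunitary involution that fixes $u_j$. If $z\perp u_j$ and $z^\sharp=-z$, then $zu_j^H+u_jz^H$ is admissible. By (5),
$$z^HMz\ge0,\qquad M=\sum_{l\ne j}D_{lj}u_lu_l^H.$$
For $x\perp u_j$, apply this to $x-x^\sharp$ and to $\mathrm i(x+x^\sharp)$. Adding the results gives
$$x^HMx+(x^\sharp)^HMx^\sharp\ge0.$$
If $|\mathcal Y|>|\mathcal Z|$, some unit $x\in\mathrm{span}\{u_l:l\in\mathcal Y\}$ is orthogonal to $u_l^\sharp$ for all $l\in\mathcal Z$. Then $x^\sharp\perp u_l$ for those $l$. The first term is less than $-(t-\beta_j)/b_j$, and the second is at most $(t-\beta_j)/b_j$. This is a contradiction. ∎

Each earlier stream can therefore hide at most one additional strong eigenmode. The next lemma shows that the stream pays for that mode.

*Lemma 5:* Let $a,b>0$, $\beta=\beta(a,b)$, $y=b/\sqrt a$, and $c=\sqrt2-1$. Then
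$$g\big(a,(\sqrt\beta+cy)^2\big)+g(a,y^2/2)\le2g(a,\beta).$$

*Proof:* See Appendix D.

**Theorem 1:** Every second-order point of (1) satisfies $R^o\le U(2\Lambda)\le2R$.

*Proof:* Put $\tau_l'=(\sqrt{\beta_l}+cy_l)^2$ and $\tau_l''=y_l^2/2$. We claim that, for every $\tau>0$,
$$\sum_{i\le\mathcal N(2\tau)}p(a_i,\tau)\le\sum_{l\le d}p(a_l,\tau)\big(\mathbf 1\{\tau_l'>\tau\}+\mathbf 1\{\tau_l''>\tau\}\big). \tag{8}$$

Suppose first that $\tau_l'>\tau$ for all $l\le d$. The terms with $i\le d$ then appear on the right. If $\mathcal N(2\tau)>d$, some $m>d$ has $\beta_m>\tau$. The terms with $i>d$ then vanish by Lemma 2(d).

Otherwise, let $j$ be the least index with $\tau_j'\le\tau$. The function $w\mapsto w-\beta_j/w$ is increasing, and $\tau_j'\le2\beta_j$. Hence
$$\sqrt\tau-\frac{\beta_j}{\sqrt\tau}\ge cy_j\Big(1+\sqrt{\beta_j/\tau_j'}\Big)\ge cy_j\Big(1+\frac1{\sqrt2}\Big)=\frac{y_j}{\sqrt2}.$$
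This says that $2\tau\ge2\beta_j+y_j\sqrt{2\tau}$. Since $y_j\le\sqrt{2\tau}$, Lemma 4 applies with $t=2\tau$. Moreover, every $l\in\mathcal Z$ has $y_l>\sqrt{2\tau}$, that is, $\tau_l''>\tau$.

The terms of (8) with $i<j$ are covered by the first indicator. At most $|\mathcal Z|$ terms remain, and we match them with distinct $l\in\mathcal Z$. Since $l<j\le i$, (2) gives $p(a_i,\tau)\le p(a_l,\tau)$. This proves (8).

Integrate (8) against $d\tau/\tau$ and apply Lemma 5:
$$\sum_ig(a_i,\beta_{(i)}/2)\le\sum_{l\le d}\big[g(a_l,\tau_l')+g(a_l,\tau_l'')\big]\le2\sum_{l\le d}g(a_l,\beta_l).$$
Adding $2\,\mathrm{tr}\,\Lambda P$ and using (4) gives $U(2\Lambda)\le2R$. ∎

### D. The Square-Root Law

Lemma 4 moves one stream at a time. Moving $s$ streams toward $s$ better modes offers $2s^2$ real parameters. We now show that $k$ streams can obstruct only about $k$ of them.

*Lemma 6:* Let $k\le d$, $\mathcal I\subseteq\{1,\dots,k\}$, and $\mathcal J\subseteq\{k+1,\dots,N\}$, with $|\mathcal I|=|\mathcal J|=s$ and $2s^2>k+s$. If $\beta_j\ge(1+\epsilon)\beta_i$ for all $i\in\mathcal I$ and $j\in\mathcal J$, then
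$$\epsilon\le\frac s{\big(s-\sqrt{(k+s)/2}\big)^2}. \tag{9}$$

*Proof:* Assume $\epsilon>0$. Let $V_{\mathcal I}=[\sqrt{p_i}u_i]_{i\in\mathcal I}$ and $U_{\mathcal J}=[u_j]_{j\in\mathcal J}$. Let $\Pi$ project onto $\mathrm{span}\{u_l:l\le k\text{ or }l\in\mathcal J\}$.

Regard $\mathbb C^{N\times s}$ as a real Euclidean space. Let $\mathsf P$ be the orthogonal projection onto
$$\mathcal R=\{YV_{\mathcal I}:Y\text{ real diagonal}\}.$$
An orthonormal basis of $\mathcal R$ consists of the matrices $E_n=e_ne_n^TV_{\mathcal I}/\|e_n^TV_{\mathcal I}\|$, taken over the nonzero rows. The operator $\mathsf K:Z\mapsto\mathsf P(\Pi Z)$ on $\mathcal R$ is positive semidefinite, and
$$\mathrm{tr}\,\mathsf K=\sum_n\|\Pi E_n\|^2\le\mathrm{tr}\,\Pi=k+s.$$
Likewise, the real-linear map $X\mapsto\mathsf P(U_{\mathcal J}X)$ on $\mathbb C^{s\times s}$ has squared Hilbert–Schmidt norm $\sum_n\|U_{\mathcal J}^HE_n\|^2\le s$.

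Put $\theta=\sqrt{(k+s)/(2s^2)}<1$. At most $(k+s)/\theta=2s^2\theta$ eigenvalues of $\mathsf K$ exceed $\theta$. Let $\mathcal R_0$ be the span of the other eigenvectors. The matrices $X$ with $\mathsf P(U_{\mathcal J}X)\in\mathcal R_0$ form a real space of dimension at least $2s^2(1-\theta)$. This space therefore contains an $X$ with
$$\|X\|=1,\qquad\|\mathsf P(U_{\mathcal J}X)\|^2\le\frac1{2s(1-\theta)}.$$
Let $Z\in\mathcal R_0$ solve $(I-\mathsf K)Z=-\mathsf P(U_{\mathcal J}X)$, and set $\Delta=U_{\mathcal J}X+(I-\Pi)Z$. Then $\mathsf P\Delta=0$, and
$$\|(I-\Pi)Z\|^2=\langle Z,(I-\mathsf K)Z\rangle\le\frac1{2s(1-\theta)^2}.$$

Since $\mathsf P\Delta=0$, the matrix $S=\Delta V_{\mathcal I}^H+V_{\mathcal I}\Delta^H$ is admissible. Up to conjugate symmetry, its only nonzero entries are $S_{li}=\sqrt{p_i}\,u_l^H\Delta_i$, with $i\in\mathcal I$ and $l>k$. By (6) and (7), $p_iD_{il}\le-\epsilon$ for $l\in\mathcal J$, and $p_iD_{il}\le2$ for all $l>i$. Thus (5) gives
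$$\epsilon\le2\|(I-\Pi)Z\|^2\le\frac1{s(1-\theta)^2},$$
which is (9). ∎

**Theorem 2:** If the source sends $r$ streams, every second-order point of (1) satisfies
$$R^o-R\le U(\Lambda)-R\le\big(\sqrt{r/2}+4r^{1/4}\big)\ln(1+a_1).$$

*Proof:* For $i>d$ we have $\beta_{(i)}\le\max_{m>d}\beta_m$, so $g(a_i,\beta_{(i)})=0$ by Lemma 2(d). In the following definitions, replace $a_{d+1}$ by zero:
$$g_k=g(a_k,\cdot)-g(a_{k+1},\cdot),\qquad L_k=\ln\frac{1+a_k}{1+a_{k+1}}\qquad(k\le d).$$
The definition of $g$ gives $0\le g_k\le L_k$, and (2) gives $0\le\tau g_k'(\tau)\le L_k/2$.

Sort $\beta_1,\dots,\beta_k$ increasingly as $x_{k,1}\le x_{k,2}\le\cdots$. Sort the other eigenvalues decreasingly as $z_{k,1}\ge z_{k,2}\ge\cdots$. The $k$ largest eigenvalues are obtained by exchanging $x_{k,s}$ for $z_{k,s}$ whenever the latter is larger. Hence (4) and summation by parts give
$$U(\Lambda)-R=\sum_{k\le d}\ \sum_{s:\,z_{k,s}>x_{k,s}}\big[g_k(z_{k,s})-g_k(x_{k,s})\big]. \tag{10}$$
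Each bracket is at most $L_k\min\{1,\frac12\ln(z_{k,s}/x_{k,s})\}$.

Fix $k$, and let $s_0\ge1$ solve $2s_0^2=k+s_0$. The function $s-\sqrt{(k+s)/2}$ vanishes at $s_0$, and has derivative at least $3/4$ beyond it. For $s>s_0$, apply Lemma 6 to the indices of $x_{k,1},\dots,x_{k,s}$ and $z_{k,1},\dots,z_{k,s}$. This yields
$$\tfrac12\ln\frac{z_{k,s}}{x_{k,s}}\le\frac s{(s-s_0)^2}=\frac{s_0}{(s-s_0)^2}+\frac1{s-s_0}.$$
The resulting bound on the brackets is nonincreasing in $s$, and $s\le k$. Comparing with an integral, the inner sum in (10) is at most $L_k$ times
$$s_0+\sqrt{s_0}+\int_{\sqrt{s_0}}^\infty\frac{s_0}{w^2}\,dw+\int_1^k\frac{dw}w=s_0+2\sqrt{s_0}+\ln k.$$
We have $s_0\le\sqrt{k/2}+\frac12$, $s_0\le\sqrt k$, and $\ln k\le\frac32k^{1/4}$. The last expression is therefore at most $\sqrt{k/2}+4k^{1/4}$. Finally, $k\le r$ and $\sum_kL_k=\ln(1+a_1)$. ∎

### E. A Dimension-Free Bound

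The loss can be bounded independently of $r$ when the relay does not amplify its noise too strongly. Define
$$\rho=\|H_2W\|_2^2=\max_{l\le d}\frac{b_l}{1+a_l},\qquad\kappa=\frac{1+a_1}{1+a_d}.$$

*Lemma 7:* For every $j$, we have $\sum_{i<j,\ i\le d}(\beta_j/\beta_i-1)_+\le2(1+\rho)$.

*Proof:* See Appendix E.

**Theorem 3:** Every second-order point of (1) satisfies $R^o-R\le(1+\rho)(2+\ln\kappa)$.

*Proof:* Apply Lemma 7 to the index of $z_{k,1}$. It shows that the logarithms $\ln(z_{k,s}/x_{k,s})$ in the $k$th inner sum of (10) add up to at most $2(1+\rho)$. Now use $\tau g_k'\le L_k/2$ for $k<d$, together with $\tau g_d'\le1$ and $\sum_{k<d}L_k=\ln\kappa$. ∎

## IV. Direct Transmission and Joint Design

### A. Direct MIMO Transmission with $r$ Streams

Consider maximizing $\ln\det(I+V^HH^HHV)$ over $V\in\mathbb C^{N\times r}$, $r\le N$, under the constraints of (1). This corresponds to a noiseless first hop.

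*Corollary 1:* Every second-order point of this problem is within $\ln3$ nats of its global optimum.

*Proof:* See Appendix E.

### B. Joint Design of $F$ and $W$

Now let $F$ also vary, with a positive budget on each source antenna. The function $f$ is not jointly concave, but its tangent planes are global bounds above 0 dB.

*Lemma 8:* If $ab\ge1+a+b$, then $f(a',b')\le f(a,b)+\nabla f(a,b)\cdot(a'-a,\,b'-b)$ for all $a',b'\ge0$.

*Proof:* See Appendix F.

**Theorem 4:** Let $(F,W)$ be a joint local maximum with rate $R$, where $F$ has $r$ columns. Suppose that $a_jb_j/(1+a_j+b_j)\ge1$ for all $j\le r$, and let $R_1=f(a_1,b_1)$. Then the rate $R'$ of any feasible design with at most $r$ streams satisfies
$$R'\le\min\big\{3R,\ R+\sqrt r\,(4R_1+7)\big\}.$$

*Proof:* Since $W$ is a local maximum for the given $F$, Section III applies with $d=r$. Let $V_r$ consist of the nonzero columns of $V$. For $\tilde F$ near $F$, put $\tilde G=\tilde F^HH_1^HH_1\tilde F$ and
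$$W(\tilde F)=V_r[\tilde G(I+\tilde G)]^{-1/2}\tilde F^HH_1^H.$$
After a unitary rotation of the streams, $W(F)=W$. The map is continuous, and it keeps the relay covariance equal to $V_rV_r^H$. The resulting rate is the objective of (1), with $\mathrm{diag}(b_1,\dots,b_r)$ in place of $A$ and $\tilde G$ in place of $G$.

Thus $F$ is also a local maximum of a problem of the form (1). Denote its eigenvalues by $\alpha_l$. Then $1/\alpha_j=\partial_af(a_j,b_j)$ for $j\le r$.

Put $\pi_j=a_j/\alpha_j+b_j/\beta_j$ and $h_j=f(a_j,b_j)-\pi_j$. Lemma 8 reads
$$f(a',b')\le h_j+a'/\alpha_j+b'/\beta_j, \tag{11}$$
and in particular $h_j\ge0$. Direct calculation gives $a\,\partial_af+b\,\partial_bf<1$ everywhere. Hence $\pi_j<1$ and $f(a',b')\le f(a'/3,b'/3)+\ln3$.

Let $a_i',b_i'$ be the sorted hop SNRs of the competing design, and put $\pi_i'=a_i'/\alpha_{(i)}+b_i'/\beta_{(i)}$. By (3) and (4),
$$R'\le\sum_{i\le r}f(a_i',b_i'),\qquad\sum_i\pi_i'\le\sum_j\pi_j.$$
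For stream $i$, use (11) with $j=\lceil i/2\rceil$, and apply Lemma 4 to both hops. This gives $R'\le2\sum_jh_j+3\sum_j\pi_j\le3R$.

For the second bound, let $s=\lceil2\sqrt r\rceil$ and $\epsilon=2/\sqrt r$. For each $i\le r$, fewer than $s$ indices $j\le i$ have $(1+\epsilon)\beta_j<\beta_{(i)}$. Otherwise, $s$ indices beyond $i$ would have eigenvalues at least $\beta_{(i)}$. This contradicts Lemma 6, because the right side of (9) is at most $4/s\le\epsilon$. The same holds for the $\alpha_j$.

We can therefore assign the streams $i>2s-2$, in increasing order, to distinct indices $j\le i$ with $\alpha_{(i)}\le(1+\epsilon)\alpha_j$ and $\beta_{(i)}\le(1+\epsilon)\beta_j$. For these streams, (11) gives $f(a_i',b_i')\le h_j+(1+\epsilon)\pi_i'$. For the others, use $\alpha_{(1)}\le3\alpha_1$ and $\beta_{(1)}\le3\beta_1$ to obtain $f(a_i',b_i')\le h_1+\ln3+\pi_i'$. Summing,
$$R'\le R+\epsilon r+(2s-2)(R_1+\ln3)\le R+\sqrt r\,(4R_1+7).\qquad∎$$

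## V. Worst-Case Examples

### A. Tightness of Theorems 1 and 2

*Proposition 1:* Let $s\ge1$, $r=2s^2$, and $a>0$. There are systems with $N=r+s$ and $a_1=\cdots=a_r=a$, and local maxima of (1), along which
$$R^o\to r\ln(1+a),\qquad R\to(r-s)\ln(1+a).$$

For $s=1$, the ratio tends to $1/2$. In general, the loss tends to $\sqrt{r/2}\,\ln(1+a)$.

*Proof:* Index the antennas and the modes by the group $\Gamma=\mathbb Z_s\times\mathbb Z_{2s+1}$. Let $u_l$, $l\in\Gamma$, be its unit-norm characters. Put
$$\mathcal I=\mathbb Z_s\times\{0\},\qquad\mathcal J=\{0\}\times\{1,\dots,s\},\qquad\mathcal T=\Gamma\setminus(\mathcal I\cup\mathcal J).$$
For $x>1$, let $b_l=x^3$ on $\mathcal T$ and $b_l=1/x$ on $\mathcal I$. On these sets, let $\beta_l=\beta(a,b_l)$ and $p_l=b_l/\beta_l$. On $\mathcal J$, let $\beta_l=x^2/(Na)$.

Take $H^HH=\sum_l\beta_lu_lu_l^H$ and $P_n=\sum_lp_l/N$. Let $V$ have the $r$ columns $\sqrt{p_l}u_l$, $l\notin\mathcal J$, followed by zero columns. It is feasible, and stationary with $\Lambda=I$.

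The last $s$ columns of any design forward only independent noise. Setting them to zero preserves feasibility and cannot reduce the rate. It thus suffices to prove local maximality with $K=r$ and $A=aI$. In this case, Appendix C shows that the second-order term of $L$ is exactly $-\frac12\sum D_{lm}|S_{lm}|^2$, where $S=\Delta V^H+V\Delta^H$. Here
$$D_{lm}=\frac{2+a+b_l+b_m}a\quad(l,m\notin\mathcal J),\qquad D_{lm}=\frac{\beta_l-\beta_m}{b_l}\quad(l\notin\mathcal J,\ m\in\mathcal J).$$
Thus $D_{lm}\ge x^3/a$ if either index lies in $\mathcal T$. Also, $D_{lm}>0$ on $\mathcal I\times\mathcal I$, and $D_{lm}\ge-x^3/(Na)$ on $\mathcal I\times\mathcal J$. The entries of $S$ on $\mathcal J\times\mathcal J$ vanish.

The direction $\Delta$ is tangent if and only if $\sum_{l-m=\xi}S_{lm}=0$ for every $\xi\in\Gamma$. If the second coordinate of $\xi$ is zero, all coefficients in this class are positive. Otherwise, the class contains exactly one pair joining $\mathcal I$ and $\mathcal J$, and no pair in $\mathcal I\times\mathcal I$. Let $z$ be the entry of that one pair. By the Cauchy–Schwarz inequality, the other entries contribute at least $x^3|z|^2/((N-1)a)$.

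The Hessian is therefore negative on tangent directions unless $S=0$, that is, unless $\Delta=V\Omega$ with $\Omega$ skew-Hermitian. By the polar decomposition, each $V'$ near $V$ can be rotated to a nearby point of the linear slice on which $V^HV'$ is Hermitian. The rotation changes neither the rate nor the powers. The slice contains no nonzero direction $V\Omega$. Since all multipliers are positive, the second-order sufficient condition [17, Ch. 12] shows that $V$ is a local maximum.

As $x\to\infty$, its rate tends to $(r-s)\ln(1+a)$. Now move the $s$ streams on $\mathcal I$ to the modes in $\mathcal J$, keeping their powers. The antenna powers are unchanged, and the second-hop SNRs of these streams become $x/(Na\,\beta(a,1/x))\to\infty$. The rate then tends to $r\ln(1+a)$, which is also an upper bound on $R^o$. ∎

### B. Direct Transmission and First-Order Points

The following example is a complex analogue of the width-two example in [12]. Consider one stream on a direct link with three antennas. Let $H^HH$ have the Fourier eigenvectors $u_0,u_1,u_2$, with eigenvalues $\beta=1+b$, $\beta'$, and $0$. Let $v=\sqrt{b/\beta}\,u_0$ use the full budgets.

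Tangency forces $|S_{10}|=|S_{02}|$ and $S_{00}=0$. The argument above shows that $v$ is a local maximum whenever $\beta'<2\beta$. Its loss approaches $\ln2$ as $\beta'/\beta\uparrow2$ and $b\to\infty$. The best constant in Corollary 1 thus lies between $\ln2$ and $\ln3$.

The same $v$ satisfies the first-order conditions for every $\beta'$, and its loss is unbounded as $\beta'\to\infty$. First-order stationarity alone is therefore insufficient.

## VI. Conclusion

For a given source precoder, every locally optimal relay matrix under per-antenna power control achieves at least half of the optimal rate. With $r$ streams, its worst-case loss is $(1+o(1))\sqrt{r/2}$ times the rate of the strongest first-hop mode. Both statements are sharp. The loss is bounded independently of all dimensions when the forwarded noise and the first-hop condition number are bounded.

These results concern the quality of local solutions, and we make no claim about the time needed to find them. The best constants in Corollary 1 and Theorem 4 remain open, as does the joint design with streams below 0 dB.

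## Appendix A: Proof of Lemma 1

Let $X,Y\succeq0$ have eigenvalues $x_i,y_i$. Fiedler's inequality [18] states that $\det(X+Y)\ge\prod_i(x_i+y_i)$ when the eigenvalues are sorted in the same order. Applying it to $I+A$ and $V'^HH^HHV'$ gives the first inequality in (3).

Next, let $Y=B^{1/2}\Lambda^{1/2}V'V'^H\Lambda^{1/2}B^{1/2}$. Its nonzero eigenvalues are the nonzero $b_i'$, and its range lies in that of $B$. With $B^\dagger$ the pseudo-inverse,
$$\mathrm{tr}\,\Lambda P\ge\mathrm{tr}(\Lambda V'V'^H)\ge\mathrm{tr}(B^\dagger Y)\ge\sum_ib_i'/\beta_{(i)}.$$
The last step uses, on the range of $B$, the inequality $\mathrm{tr}\,XY\ge\sum_ix_iy_i$ for oppositely sorted eigenvalues. The bound $R^o\le U(\Lambda)$ now follows from the definition of $g$. ∎

## Appendix B: Proof of Lemma 2

Stationarity reads $H^HHV\Phi=\Lambda V$, where $\Phi=(I+G)^{-1}-(I+A+G)^{-1}$. Hence $G\Phi=V^H\Lambda V$ is Hermitian. So $G$ commutes with $\Phi$, and therefore with $A$. We may thus take $G=\mathrm{diag}(b_l)$, sorted within each block of equal $a_l$. Define
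$$\mu_l=\frac1{1+b_l},\qquad\nu_l=\frac1{1+a_l+b_l},\qquad\phi_l=\mu_l-\nu_l,$$
$$\chi_{lm}=\mu_l\mu_m-\nu_l\nu_m,\qquad\varepsilon_{lm}=(a_l-a_m)\nu_l\nu_m.$$
These satisfy
$$\phi_m-\phi_l=\chi_{lm}(b_l-b_m)-\varepsilon_{lm}. \tag{12}$$
Put $Y=V^HH^HH\Delta+\Delta^HH^HHV$. Expanding the log-determinants, the second-order term of $L(V+\Delta)$ is
$$\mathcal Q(\Delta)=\sum_m\phi_m\|H\Delta_m\|^2-\mathrm{tr}\,\Delta^H\Lambda\Delta-\tfrac12\sum_{l,m}\chi_{lm}|Y_{lm}|^2. \tag{13}$$

*Ordering.* For skew-Hermitian $\Omega$, the direction $V\Omega$ is tangent. Suppose $\Omega$ is supported on the positions $(l,m)$ and $(m,l)$. Then (12) and (13) give
$$\mathcal Q(V\Omega)=-(b_l-b_m)\varepsilon_{lm}|\Omega_{lm}|^2.$$
Hence $(a_l-a_m)(b_l-b_m)\ge0$, and the $b_l$ are sorted.

*Positive multipliers.* Suppose $\lambda_n=0$, and let $h=He_n\ne0$. Stationarity gives $h^HHv_m=0$ whenever $a_m>0$, where $v_m$ is column $m$ of $V$. Choose $|\zeta|=1$ so that $\Delta=\zeta e_ne_1^T$ is tangent. For $a_m=0$, we have $\chi_{m1}=\mu_m\phi_1$. Thus
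$$\mathcal Q(\Delta)=\phi_1\Big(\|h\|^2-\sum_{m:\,a_m=0}\frac{|h^HHv_m|^2}{1+b_m}\Big).$$
The vectors $Hv_m$ are orthogonal with squared norms $b_m$. By Bessel's inequality, $\mathcal Q(\Delta)>0$, a contradiction. This proves (b).

Since $V^H\Lambda V=\mathrm{diag}(b_l\phi_l)$, we have $v_l=0$ whenever $a_l=0$ or $b_l=0$. This completes (a). Stationarity now says that the nonzero columns of $\Lambda^{1/2}V$ are orthogonal eigenvectors of $B$, with eigenvalues $1/\phi_l=\beta(a_l,b_l)$. This proves (c).

For $d<i\le K$ and $m>d$, the direction $\Lambda^{-1/2}u_me_i^T$ is tangent and has $Y=0$. So (13) gives $\beta_ma_i/(1+a_i)\le1$. For $i>K$, statement (d) is trivial. ∎

## Appendix C: Proof of Lemma 3

Take $\Delta$ with zero columns beyond $d$. Put $X_{lm}=u_l^H\Lambda^{1/2}\Delta_m$ and $S=\Lambda^{1/2}(\Delta V^H+V\Delta^H)\Lambda^{1/2}$. Then
$$S_{lm}=\sqrt{p_m}X_{lm}+\sqrt{p_l}\,\overline{X_{ml}}.$$
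Every admissible $S$ arises in this way, and any corresponding $\Delta$ is tangent. The form (13) splits over the unordered pairs $\{l,m\}$. We choose $X$ pair by pair so that $\mathcal Q=-\frac12\sum D_{lm}|S_{lm}|^2$, which proves (5).

*Case $l\le d<m$.* The contribution is $(\beta_m/\beta_l-1)|X_{ml}|^2$. So $D_{lm}=(\beta_l-\beta_m)/b_l$.

*Case $l=m\le d$.* The contribution is $-\frac12\chi_{ll}\beta_l^2S_{ll}^2$. So $D_{ll}=(2+a_l+2b_l)/a_l$.

*Case $l<m\le d$.* Put $z=\sqrt{\beta_l}X_{lm}$ and $z'=\sqrt{\beta_m}\,\overline{X_{ml}}$. By (12), the contribution is
$$(\phi_m-\phi_l)(|z|^2-|z'|^2)-\chi_{lm}\big|\sqrt{b_l}z+\sqrt{b_m}z'\big|^2=\varepsilon_{lm}(|z'|^2-|z|^2)-\chi_{lm}|\sigma|^2,$$
where $\sigma=\sqrt{b_m}z+\sqrt{b_l}z'=\sqrt{\beta_l\beta_m}\,S_{lm}$. There are three subcases.

- If $a_l=a_m$, then $\varepsilon_{lm}=0$. Every choice of $z,z'$ gives $D_{lm}=\chi_{lm}\beta_l\beta_m=(2+a_l+b_l+b_m)/a_l$. Here $\beta_l\ge\beta_m$, so (6) does not apply.
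- If $a_l>a_m$ and $b_l>b_m$, take $(z,z')=\sigma(-\sqrt{b_m},\sqrt{b_l})/(b_l-b_m)$. By (12), $D_{lm}=(\beta_l-\beta_m)/(b_l-b_m)$, which implies (6). Since $\beta_m\ge\beta(a_l,b_m)$, it also implies (7).
- If $a_l>a_m$ and $b_l=b_m$, take $(z,z')=\sigma(1-\theta,1+\theta)/(2\sqrt{b_l})$. Then $|z'|^2-|z|^2=\theta|\sigma|^2/b_l$, so a suitable real $\theta$ realizes any value of $D_{lm}$. We choose $D_{lm}=(\beta_l-\beta_m)/b_l$, which is negative and satisfies both bounds. ∎

## Appendix D: Proof of Lemma 5

All integrals run over $\theta\in[1,1+a]$. For $\sigma\ge0$,
$$f(a,w)=\int\frac w{\theta+w}\frac{d\theta}\theta,\qquad\sup_{w\ge0}\Big\{\frac w{\theta+w}-\frac{\sigma^2w}\theta\Big\}=(1-\sigma)_+^2.$$
Hence, for any function $\sigma(\theta)\ge0$,
$$\int\frac{\sigma^2}{\theta^2}\,d\theta\le\frac1\tau\quad\Longrightarrow\quad g(a,\tau)\le\int(1-\sigma)_+^2\frac{d\theta}\theta. \tag{14}$$

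Put $x=b/(\theta+b)$, so that $(1-x)/\theta=x/b$. Then $\frac1a\int x^2d\theta=y^2/\beta$ and $g(a,\beta)=\int x^2\,d\theta/\theta$. Take
$$\sigma_1=\frac{1-x}{1+cx},\qquad\sigma_2=\frac{\sqrt2\,(1-x)}x.$$
The function $w\mapsto w/(1+c\sqrt w)^2$ is concave, since its derivative is $(1+c\sqrt w)^{-3}$. Jensen's inequality gives $\int\sigma_1^2\theta^{-2}d\theta\le(\sqrt\beta+cy)^{-2}$. Also, $\int\sigma_2^2\theta^{-2}d\theta=2/y^2$. By (14), it remains to show that
$$(1-\sigma_1)^2+(1-\sigma_2)_+^2\le2x^2.$$
If $\sigma_2\ge1$, this follows from $1-\sigma_1=\sqrt2\,x/(1+cx)$.

Otherwise, $z=1-x<\sqrt2-1$. Since $\sigma_1\ge z/\sqrt2$ and $\sigma_2\ge\sqrt2z$, the left side is at most $2-3\sqrt2z+\frac52z^2$. This is at most $2(1-z)^2$ for $z\le6\sqrt2-8$. Finally, $\sqrt2-1<6\sqrt2-8$. ∎

## Appendix E: Proofs of Lemma 7 and Corollary 1

*Proof of Lemma 7:* Let $C=2(1+\rho)$. We first show that
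$$(p_l+p_m)D_{lm}\le C. \tag{15}$$
For $l\le d<m$, this follows from (6). For $l\le m\le d$, we have $p_m\le b_m/\beta(a_l,b_m)$, so (7) gives
$$p_mD_{lm}\le\frac{b_m(2+a_l+b_m)+b_mb_l}{(1+b_m)(1+a_l+b_m)}\le1+\frac{b_l}{1+a_l}.$$
In the same way, $p_lD_{lm}\le1+b_m/(1+a_l)$. This proves (15).

On the Hermitian matrices with $S_{lm}=0$ for $l,m>d$, use the inner product
$$\langle S,T\rangle=\frac12\sum_{\min(l,m)\le d}\frac{\mathrm{Re}(S_{lm}\overline{T_{lm}})}{p_l+p_m}.$$
Let $\Sigma=\sum_lp_lu_lu_l^H$, whose diagonal entries are $w_n=\lambda_nP_n>0$. For real diagonal $\delta$, we have $\langle S,\delta\Sigma+\Sigma\delta\rangle=\frac12\mathrm{tr}(S\delta)$. So $\delta\Sigma+\Sigma\delta$ is orthogonal to every admissible matrix.

Fix $i<j$ with $i\le d$ and $\beta_j>\beta_i$. For $|\zeta|=1$, the matrix
$$S_0=\sqrt{p_i+p_j}\,(\zeta u_ju_i^H+\bar\zeta u_iu_j^H)$$
has unit norm. Its projection onto the admissible matrices is $S=S_0-\delta\Sigma-\Sigma\delta$, where $\delta_n=e_n^TS_0e_n/(2w_n)$. Thus $\langle S,S\rangle=\langle S,S_0\rangle=1-\eta_i$, with
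$$\eta_i=(p_i+p_j)\sum_n\frac{[\mathrm{Re}(\zeta u_j(n)\overline{u_i(n)})]^2}{w_n}.$$
For one of the choices $\zeta\in\{1,\mathrm i\}$,
$$\eta_i\le\tfrac12(p_i+p_j)\,\omega_i,\qquad\omega_i=\sum_n\frac{|u_i(n)|^2|u_j(n)|^2}{w_n}.$$
Since $w_n=\sum_lp_l|u_l(n)|^2$, we have $\sum_ip_i\omega_i\le1$. Next, apply
$$\frac{xy}{\theta x+(1-\theta)y}\le\theta y+(1-\theta)x$$
with $x=|u_i(n)|^2$, $y=|u_j(n)|^2$, and $\theta=p_i/(p_i+p_j)$. Summing over the $n$ with $xy>0$ gives $(p_i+p_j)\omega_i\le1$. Hence $\eta_i\le\frac12$.

Let $h=-(p_i+p_j)D_{ij}>0$. Since $|S_{ij}|^2\ge(p_i+p_j)(1-\eta_i)^2$, (5) and (15) yield
$$0\le C(1-\eta_i)-(C+h)(1-\eta_i)^2,\qquad\text{so}\qquad h\le\frac{C\eta_i}{1-\eta_i}. \tag{16}$$
By (6), $h\ge(p_i+p_j)(\beta_j/\beta_i-1)/p_i$. Therefore $\beta_j/\beta_i-1\le Cp_i\omega_i$. Summing over $i$ completes the proof. ∎

*Proof of Corollary 1:* The computations in Appendices B and C apply with $\nu_l=\varepsilon_{lm}=0$, and any unitary matrix may be used to sort $G$. They give $\Lambda\succ0$, $\beta_l=1+b_l$, and $D_{lm}=1$ for $l,m\le d$. For $l\le d<m$, the value of $D_{lm}$ is unchanged. Thus (15) holds with $C=2$.

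Put $g(\tau)=\max_{b\ge0}\{\ln(1+b)-b/\tau\}$, so that $0\le\tau g'(\tau)\le1$. By the second inequality in (3), the loss is at most
$$\sum_{i\le r}g(\beta_{(i)})-\sum_{i\le d}g(\beta_i).$$
This vanishes if $d=N$. It also vanishes if $d<r$, because the zero-column test then gives $\beta_m\le1$ for $m>d$.

Otherwise, $d=r<N$. Let $j>d$ maximize $\beta_j$. The loss is at most the sum of $\ln(\beta_j/\beta_i)$ over the $i\le d$ with $\beta_i<\beta_j$. Since $p_j=0$, (16) gives $\beta_j/\beta_i\le(1+\eta_i)/(1-\eta_i)$, with $\sum_i\eta_i\le\frac12$. By convexity, $\ln\frac{1+\eta}{1-\eta}\le2\eta\ln3$ on $[0,\frac12]$. The loss is therefore at most $\ln3$. ∎

## Appendix F: Proof of Lemma 8

The function $\ell(x)=1/\ln(1+1/x)=\int_0^1x^\theta(1+x)^{1-\theta}d\theta$ is concave. Hence so is $M(a,b)=(1/\ell(a)+1/\ell(b))^{-1}$. We have $f=\psi(M)$, where $\psi(M)=-\ln(1-e^{-1/M})$ and $\psi(0)=0$.

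With $z=1/M$, we have $1/\psi'(M)=(e^z-1)/z^2$. This function of $z$ is convex, and it is decreasing at $z=\ln2$. So $\psi$ is convex on $[0,M_0]$ and concave on $[M_0,\infty)$, for some $M_0<1/\ln2$.

Let $\gamma=ab/(1+a+b)\ge1$. Then $M=1/\ln(1+1/\gamma)>M_0$, so the tangent line to $\psi$ at $M$ dominates $\psi$ on $[M_0,\infty)$. Its value at zero is
$$\ln(1+\gamma)-\gamma\ln(1+1/\gamma).$$
This expression vanishes at $\gamma=1$ and increases afterwards. By convexity, the tangent line also dominates $\psi$ on $[0,M_0]$. Composing it with the tangent-plane bound for the concave function $M$ proves the lemma. ∎

## References

[1] M. Dong, B. Liang, and Q. Xiao, "Unicast multi-antenna relay beamforming with per-antenna power control: Optimization and duality," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[2] X. Tang and Y. Hua, "Optimal design of non-regenerative MIMO wireless relays," *IEEE Trans. Wireless Commun.*, vol. 6, pp. 1398–1407, 2007.

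[3] O. Muñoz-Medina, J. Vidal, and A. Agustín, "Linear transceiver design in nonregenerative relays with channel state information," *IEEE Trans. Signal Process.*, vol. 55, pp. 2593–2604, 2007.

[4] W. Yu and T. Lan, "Transmitter optimization for the multi-antenna downlink with per-antenna power constraints," *IEEE Trans. Signal Process.*, vol. 55, pp. 2646–2660, 2007.

[5] H. Tang, W. Chen, and J. Li, "Robust joint source-relay-destination design under per-antenna power constraints," arXiv:2003.01586.

[6] A. Liu, V. K. N. Lau, and Y. Liu, "Duality and optimization for generalized multi-hop MIMO amplify-and-forward relay networks with linear constraints," arXiv:1301.4729.

[7] C. Xing, S. Wang, S. Chen, S. Ma, H. V. Poor, and L. Hanzo, "Matrix-monotonic optimization, Part I: Single-variable optimization," arXiv:1810.11244.

[8] S. X. Wu, Q. Li, A. M.-C. So, and W.-K. Ma, "A stochastic beamformed amplify-and-forward scheme in a multigroup multicast MIMO relay network with per-antenna power constraints," arXiv:1510.02448.

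[9] M. Vu, "The capacity of MIMO channels with per-antenna power constraint," arXiv:1106.5039.

[10] R. Chaluvadi, S. S. Nair, and S. Bhashyam, "Optimal multi-antenna transmission with multiple power constraints," *IEEE Trans. Wireless Commun.*, 2019.

[11] S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira, "Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality," in *Proc. COLT*, 2017, pp. 1476–1515.

[12] H. Wang and Y. Xia, "Sharp curvature guarantees and a cost-rank threshold for positive semidefinite optimization over products of spheres," arXiv:2612.34824, 2026.

[13] E. Hu, "When is a low-rank metric update globally optimal?" arXiv:2611.41457, 2026.

[14] M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre, "Low-rank optimization on the cone of positive semidefinite matrices," *SIAM J. Optim.*, vol. 20, pp. 2327–2351, 2010.

[15] A. S. Lewis and H. S. Sendov, "Twice differentiable spectral functions," *SIAM J. Matrix Anal. Appl.*, vol. 23, pp. 368–386, 2001.

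[16] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," arXiv:1412.4413.

[17] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed. Springer, 2006.

[18] M. Fiedler, "Bounds for the determinant of the sum of Hermitian matrices," *Proc. Amer. Math. Soc.*, vol. 30, pp. 27–31, 1971.
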